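# A LEAST-SQUARES PROOF OF THE MULTIPLIER RULE FOR BOUNDARY VELOCITY CONTROL OF INCOMPRESSIBLE FLOW

Claude

*Autonomous unpublished manuscript*

**Abstract.** Viscous dissipation is minimized over steady Navier–Stokes flows in a bounded smooth domain in two or three dimensions, with the velocity on one boundary component ranging over a closed convex subset of $H^{1/2}$. A short proof is given of the multiplier rule of Gunzburger, Hou, and Svobodny: every local minimum satisfies an adjoint equation and a minimum principle, and the cost enters with coefficient one when their property C holds. The adjoint velocity comes from a weak limit of normalized least-squares residuals. No abstract multiplier theorem, Fredholm theory, implicit function theorem, or Ekeland principle is used.

**Key words.** optimal control, Navier–Stokes equations, boundary control, Lagrange multipliers, least squares

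**AMS subject classifications.** 49K20, 49K27, 76D05, 76D55

## 1. Introduction.

We study the choice of a velocity on the surface of an immersed body that makes the surrounding steady flow dissipate as little energy as possible. The dissipation serves as a measure of drag, and limits on blowing and suction confine the control to a closed convex set. At large Reynolds number a control need not determine a unique flow, and the linearized equations may be singular. Thus necessary conditions cannot be found simply by differentiating the state with respect to the control.

Gunzburger, Hou, and Svobodny [8, Theorem 1] obtained a multiplier rule that allows for this. They show that the linearized constraint is a Fredholm operator and separate convex sets in its cokernel. They then continue with the proof of the extremum principle of Ioffe and Tikhomirov [10], which rests on Lyusternik's theorem and a further separation. One could appeal to [15] instead, but the nonlinear part of the argument would again lie inside the citation.

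Two more direct methods are known. The penalty method (cf. [13], and [4], [9] for other short proofs in finite dimensions) was applied to steady flows by Abergel and Casas [1]; a Banach space version is [3, Proposition 3.3]. In its usual form one adds a localizing term to the cost and proves that the penalized minimizers converge strongly to the given minimum. The second method (cf. [5], [11]) applies Ekeland's principle to a functional that measures the distance to a feasible point of slightly lower cost. In the form given by Liu, Lü, Zhang, and Zhang [12, Theorem 2.1], a lemma on sets of finite codimension then shows that the limiting multiplier is nonzero.

Our proof is closest to the second method. We take from it the functional, up to rescaling and linearization of the cost, and the normalization of the residual. We minimize this functional outright over a ball of radius $t$, with the cost lowered by an amount of order $t^2$. The simplification is that *the position of the minimizer does not matter*. Even if it lies on the boundary of the ball, the identity (2.14) turns its first-order condition into an inequality at the given minimum, with error $O(t)$. Hence there is no localizing term, no Ekeland principle, and no convergence of minimizers to prove. A single test function then shows that the limit is nonzero.

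The proof covers the Dirichlet and mixed problems together, with an arbitrary closed convex control set and no smallness assumption. The multiplier is nonzero except when property C holds and the minimum dissipation is zero, in which case it is forced to vanish (Remark 1).

### 1.1. Notation.

Let $\Omega\subset R^n$, $n=2$ or $3$, be a bounded smooth domain whose boundary has two components, $\Gamma_e$ and $\Gamma_c$. We split $\Gamma_e$ into disjoint measurable parts $\Gamma_{(1)}$ and $\Gamma_{(2)}$. The first has nonempty interior, and the second is allowed to be empty. The norm of $\mathbf H^1(\Omega)$ is $\|\cdot\|_1$, and $L^2_0(\Omega)$ consists of the functions in $L^2(\Omega)$ with mean zero. We write $s_+=\max(s,0)$.

The traces on $\Gamma_{(1)}$ and $\Gamma_c$ are denoted by $\gamma_e$ and $\gamma_c$, and $\gamma=\gamma_e\times\gamma_c$. The space $\mathbf H^{1/2}(\Gamma_{(1)})$ consists of restrictions from $\mathbf H^{1/2}(\Gamma_e)$, with the quotient norm. With $\nu>0$ and $\mathbf D(\mathbf u)=\frac12(\nabla\mathbf u+\nabla\mathbf u^T)$, put

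$$
a(\mathbf u,\mathbf v)=2\nu\int_\Omega \mathbf D(\mathbf u):\mathbf D(\mathbf v)\,dx,\qquad
b(\mathbf u,q)=-\int_\Omega q\operatorname{div}\mathbf u\,dx,
$$

$$
c(\mathbf u,\mathbf v,\mathbf w)=\int_\Omega(\mathbf u\cdot\nabla)\mathbf v\cdot\mathbf w\,dx .
$$

Besides elementary Hilbert space theory, we use five standard facts.

(i) *Traces* [2]. The map $\gamma$ is bounded from $\mathbf H^1(\Omega)$ onto $\mathbf H^{1/2}(\Gamma_{(1)})\times\mathbf H^{1/2}(\Gamma_c)$.

(ii) *Korn's inequality* [6, Chap. III]. On $\ker\gamma_e$, the norm $\|\mathbf w\|=a(\mathbf w,\mathbf w)^{1/2}$ is equivalent to $\|\mathbf w\|_1$.

(iii) *The divergence* [7, Chap. I, §2]. The divergence maps $\mathbf H^1_0(\Omega)$ onto $L^2_0(\Omega)$.

(iv) *The Rellich–Kondrachov theorem* [2]. The imbedding $H^1(\Omega)\subset L^4(\Omega)$ is compact.

(v) *Factorization* (a form of the bounded inverse theorem). Let $\Lambda$ be a bounded linear surjection between Hilbert spaces. A bounded linear functional that vanishes on $\ker\Lambda$ equals $\phi\circ\Lambda$ for exactly one bounded linear functional $\phi$.

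By (iv) and Hölder's inequality, $c$ is bounded on $\mathbf H^1(\Omega)^3$. Moreover,

$$
c(\mathbf u_k,\mathbf v_k,\mathbf w_k)\to c(\mathbf u,\mathbf v,\mathbf w)\quad\text{if}\quad(\mathbf u_k,\mathbf v_k,\mathbf w_k)\rightharpoonup(\mathbf u,\mathbf v,\mathbf w)\ \text{ in }\mathbf H^1(\Omega)^3, \tag{1.1}
$$

because $\mathbf u_k\otimes\mathbf w_k$ converges strongly in $L^2$ and $\nabla\mathbf v_k$ converges weakly in $L^2$.

## 2. The optimization problem: dissipation with a convex set of controls.

The cost is

$$
J(\mathbf v)=\frac\nu2\int_\Omega|\nabla\mathbf v+\nabla\mathbf v^T|^2dx=a(\mathbf v,\mathbf v).
$$

Fix $\mathbf v_\infty\in\mathbf H^{1/2}(\Gamma_{(1)})$ and a closed convex set $\mathcal U\subset\mathbf H^{1/2}(\Gamma_c)$. A flow with control $\mathbf g\in\mathcal U$ satisfies

$$
-\nu\Delta\mathbf v+(\mathbf v\cdot\nabla)\mathbf v+\nabla p=0,\qquad\operatorname{div}\mathbf v=0,
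$$

$$
\mathbf v|_{\Gamma_{(1)}}=\mathbf v_\infty,\qquad \mathbf T(\mathbf v)\cdot\mathbf n|_{\Gamma_{(2)}}=0,\qquad\mathbf v|_{\Gamma_c}=\mathbf g,
$$

where $\mathbf T(\mathbf v)=-p\mathbf I+2\nu\mathbf D(\mathbf v)$ and $\mathbf n$ is the outward normal. This is problem (BVC1) of [8] when $\Gamma_{(2)}$ is empty, and (BVC2) otherwise. For (BVC1), the boundary data are assumed, as in [8], to have zero total flux.

### 2.1. Admissible flows and local minima.

The test functions and pressures lie in

$$
\mathbf W=\ker\gamma,\qquad S=\operatorname{div}\mathbf W .
$$

By (iii), $S$ is either $L^2_0(\Omega)$ or $L^2(\Omega)$. Define $B:\mathbf H^1(\Omega)\to S$ by $\int_\Omega qB\mathbf w\,dx=b(\mathbf w,q)$ for all $q\in S$. Then $B(\mathbf W)=S$.

For (BVC1), we have $\mathbf W=\mathbf H^1_0(\Omega)$ and $S=L^2_0(\Omega)$, which is exactly the setting of [8]. For (BVC2), that paper keeps these two spaces in its notation but does not write out the constraint mapping. We use the usual variational formulation, in which test functions are free on $\Gamma_{(2)}$ so as to impose the stress condition there.

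The weak form of the flow equations is $\mathbf F(\mathbf v,p,\mathbf g)=0$, where

$$
\mathbf F(\mathbf v,p,\mathbf g)=\bigl(a(\mathbf v,\cdot)+c(\mathbf v,\mathbf v,\cdot)+b(\cdot,p),\ B\mathbf v,\ \gamma_e\mathbf v-\mathbf v_\infty,\ \gamma_c\mathbf v-\mathbf g\bigr) \tag{2.1}
$$

takes values in $\mathbf Y=\mathbf W'\times S\times\mathbf H^{1/2}(\Gamma_{(1)})\times\mathbf H^{1/2}(\Gamma_c)$.

**DEFINITION 1.** A pair $(\mathbf v,\mathbf g)\in\mathbf H^1(\Omega)\times\mathcal U$ is *admissible* if $\mathbf F(\mathbf v,p,\mathbf g)=0$ for some $p\in S$.

**DEFINITION 2.** An admissible pair $(\hat{\mathbf v},\hat{\mathbf g})$ is a *local minimum* if, for some $\epsilon>0$, every admissible pair with $\|\mathbf v-\hat{\mathbf v}\|_1<\epsilon$ has $J(\mathbf v)\ge J(\hat{\mathbf v})$.

### 2.2. The multiplier rule.

Fix an admissible pair $(\hat{\mathbf v},\hat{\mathbf g})$ with pressure $\hat p$, and set

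$$
\begin{aligned}
j(\mathbf w)&=\langle J'(\hat{\mathbf v}),\mathbf w\rangle=2a(\hat{\mathbf v},\mathbf w),\\
\ell(\mathbf w,\boldsymbol\xi)&=a(\mathbf w,\boldsymbol\xi)+c(\hat{\mathbf v},\mathbf w,\boldsymbol\xi)+c(\mathbf w,\hat{\mathbf v},\boldsymbol\xi).
\end{aligned} \tag{2.2}
$$

Let $\hat F$ be the derivative of $\mathbf F$ with respect to $(\mathbf v,p)$ at $(\hat{\mathbf v},\hat p,\hat{\mathbf g})$. For

$$
\mathbb Z=(\boldsymbol\xi,\sigma,\boldsymbol\zeta_e,\boldsymbol\zeta_c)\in\mathbf Y'=\mathbf W\times S\times\mathbf H^{1/2}(\Gamma_{(1)})'\times\mathbf H^{-1/2}(\Gamma_c)
$$

we have

$$
\langle\mathbb Z,\hat F(\mathbf w,q)\rangle=\ell(\mathbf w,\boldsymbol\xi)+b(\boldsymbol\xi,q)+b(\mathbf w,\sigma)+\langle\boldsymbol\zeta_e,\gamma_e\mathbf w\rangle+\langle\boldsymbol\zeta_c,\gamma_c\mathbf w\rangle, \tag{2.3}
$$

$$
\langle\mathbb Z,\mathbf F(\hat{\mathbf v},\hat p,\mathbf g)\rangle=\langle\boldsymbol\zeta_c,\hat{\mathbf g}-\mathbf g\rangle. \tag{2.4}
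$$

The homogeneous adjoint system for $(\boldsymbol\xi,\sigma)\in\mathbf W\times S$ is

$$
\ell(\mathbf w,\boldsymbol\xi)+b(\mathbf w,\sigma)=0\quad\forall\,\mathbf w\in\mathbf W,\qquad B\boldsymbol\xi=0. \tag{2.5}
$$

This is the weak form of

$$
-\nu\Delta\boldsymbol\xi+(\nabla\hat{\mathbf v})^T\boldsymbol\xi-(\hat{\mathbf v}\cdot\nabla)\boldsymbol\xi+\nabla\sigma=0,\qquad\operatorname{div}\boldsymbol\xi=0,
$$

with $\boldsymbol\xi=0$ on $\Gamma_{(1)}\cup\Gamma_c$ and the natural condition on $\Gamma_{(2)}$. For a solution, the normal trace on $\Gamma_c$ of the stress $\mathbf T(\boldsymbol\xi)=-\sigma\mathbf I+2\nu\mathbf D(\boldsymbol\xi)$ is defined as usual by Green's formula:

$$
\langle\mathbf T(\boldsymbol\xi)\cdot\mathbf n,\mathbf k\rangle=\ell(\mathbf w,\boldsymbol\xi)+b(\mathbf w,\sigma)\qquad\text{whenever }\gamma\mathbf w=(0,\mathbf k). \tag{2.6}
$$

By (2.5), the right side depends only on $\mathbf k$. Following [8], we say that *property C* holds at $(\hat{\mathbf v},\hat{\mathbf g})$ if every nonzero solution of (2.5) satisfies

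$$
\langle\mathbf T(\boldsymbol\xi)\cdot\mathbf n,\mathbf g-\hat{\mathbf g}\rangle<0\qquad\text{for some }\mathbf g\in\mathcal U. \tag{2.7}
$$

**THEOREM 1** (Gunzburger, Hou, and Svobodny [8]). *Suppose that $(\hat{\mathbf v},\hat{\mathbf g})$ is a local minimum. If property C holds there, then some $\mathbb Z\in\mathbf Y'$ satisfies*

$$
\langle J'(\hat{\mathbf v}),\mathbf w\rangle+\langle\mathbb Z,\hat F(\mathbf w,q)\rangle=0\qquad\forall\,(\mathbf w,q)\in\mathbf H^1(\Omega)\times S, \tag{2.8}
$$

*and $\mathbb Z\ne0$ unless $J(\hat{\mathbf v})=0$. If property C fails, then some nonzero $\mathbb Z\in\mathbf Y'$ satisfies*

$$
\langle\mathbb Z,\hat F(\mathbf w,q)\rangle=0\qquad\forall\,(\mathbf w,q)\in\mathbf H^1(\Omega)\times S. \tag{2.9}
$$

*In both cases $\mathbb Z$ can be chosen to satisfy also the minimum principle*

$$
\langle\mathbb Z,\mathbf F(\hat{\mathbf v},\hat p,\mathbf g)\rangle\ge0\qquad\forall\,\mathbf g\in\mathcal U. \tag{2.10}
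$$

We deduce this from one inequality involving only velocities. By (ii),

$$
\mathbf H=\ker B\cap\ker\gamma_e\qquad\text{and}\qquad\mathbf V=\ker B\cap\mathbf W\subset\mathbf H
$$

are Hilbert spaces with inner product $a$ and norm $\|\cdot\|$. Let $M$ be the norm of the trilinear form $c$ on $\mathbf H$. The set of variations

$$
K=\{\mathbf h\in\mathbf H:\ \|\mathbf h\|\le1,\ \ \hat{\mathbf g}+\gamma_c\mathbf h\in\mathcal U\}
$$

is closed, bounded, and convex, and it contains the unit ball of $\mathbf V$.

**THEOREM 2.** *If $(\hat{\mathbf v},\hat{\mathbf g})$ is a local minimum, there are $\lambda\ge0$ and $\boldsymbol\xi\in\mathbf V$, not both zero, such that*

$$
\lambda j(\mathbf h)+\ell(\mathbf h,\boldsymbol\xi)\ge0\qquad\forall\,\mathbf h\in K. \tag{2.11}
$$

*Proof. Step 1: a least-squares problem.* Take $t\in(0,1]$ so small that $t\|\mathbf u\|_1<\epsilon$ for all $\mathbf u\in K$. Define $R(\mathbf u)\in\mathbf V$ by

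$$
a(R(\mathbf u),\mathbf w)=\ell(\mathbf u,\mathbf w)+t\,c(\mathbf u,\mathbf u,\mathbf w)\qquad\forall\,\mathbf w\in\mathbf V.
$$

This is the rescaled residual of $\mathbf v=\hat{\mathbf v}+t\mathbf u$. Indeed, since $\hat{\mathbf v}$ is a flow, the right side equals $[a(\mathbf v,\mathbf w)+c(\mathbf v,\mathbf v,\mathbf w)]/t$.

Suppose that $\mathbf u\in K$ and $R(\mathbf u)=0$. Then (v), applied to $B:\mathbf W\to S$, provides a pressure for $\mathbf v$. Also $\gamma_c\mathbf v\in\mathcal U$ by convexity, so $(\mathbf v,\gamma_c\mathbf v)$ is admissible. Hence

$$
0\le J(\mathbf v)-J(\hat{\mathbf v})=t\,j(\mathbf u)+t^2\|\mathbf u\|^2,
$$

and so $j(\mathbf u)\ge-t$. It follows that

$$
\Phi(\mathbf u):=\bigl(j(\mathbf u)+2t\bigr)_+^2+\|R(\mathbf u)\|^2>0\qquad\forall\,\mathbf u\in K. \tag{2.12}
$$

By (1.1), $\mathbf u_k\rightharpoonup\mathbf u$ implies $R(\mathbf u_k)\rightharpoonup R(\mathbf u)$. Thus $\Phi$ is weakly sequentially lower semicontinuous and attains its minimum on $K$. From now on let $\mathbf u$ be a minimizer, and set

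$$
\rho=\Phi(\mathbf u)^{1/2}>0,\qquad\lambda_t=\frac{(j(\mathbf u)+2t)_+}{\rho},\qquad\boldsymbol\xi_t=\frac{R(\mathbf u)}{\rho}.
$$

Then $\lambda_t\ge0$ and $\lambda_t^2+\|\boldsymbol\xi_t\|^2=1$.

*Step 2: the residual is an approximate multiplier.* Put $L_t(\mathbf h)=\lambda_tj(\mathbf h)+\ell(\mathbf h,\boldsymbol\xi_t)$. For $\mathbf h\in K$, the derivative of $\Phi$ at $\mathbf u$ in the direction $\mathbf h-\mathbf u$ is nonnegative. Dividing it by $2\rho$ gives

$$
0\le L_t(\mathbf h-\mathbf u)+t\,c(\mathbf h-\mathbf u,\mathbf u,\boldsymbol\xi_t)+t\,c(\mathbf u,\mathbf h-\mathbf u,\boldsymbol\xi_t). \tag{2.13}
$$

Since $s_+s=s_+^2$, the definitions of $\lambda_t$ and $\boldsymbol\xi_t$ also give

$$
0<\rho=\lambda_t\bigl(j(\mathbf u)+2t\bigr)+a(R(\mathbf u),\boldsymbol\xi_t)=L_t(\mathbf u)+2t\lambda_t+t\,c(\mathbf u,\mathbf u,\boldsymbol\xi_t). \tag{2.14}
$$

When we add (2.13) and (2.14), the term $L_t(\mathbf u)$ cancels. As $\lambda_t$, $\|\boldsymbol\xi_t\|$, $\|\mathbf u\|$, and $\|\mathbf h\|$ are at most one, we obtain

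$$
L_t(\mathbf h)\ge-(2+5M)\,t\qquad\forall\,\mathbf h\in K. \tag{2.15}
$$

*Step 3: the limit.* Along some sequence $t\to0$, we have $\lambda_t\to\lambda\ge0$ and $\boldsymbol\xi_t\rightharpoonup\boldsymbol\xi$ in $\mathbf V$. Then (2.15) gives (2.11). Taking $\mathbf h=-\boldsymbol\xi_t\in K$ in (2.15) and using $a(\boldsymbol\xi_t,\boldsymbol\xi_t)=1-\lambda_t^2$, we find

$$
1-\lambda_t^2+\lambda_tj(\boldsymbol\xi_t)+c(\hat{\mathbf v},\boldsymbol\xi_t,\boldsymbol\xi_t)+c(\boldsymbol\xi_t,\hat{\mathbf v},\boldsymbol\xi_t)\le(2+5M)\,t.
$$

If $\lambda$ and $\boldsymbol\xi$ were both zero, (1.1) would give $1\le0$ in the limit. □

*Proof of Theorem 1.* We first restate property C. By (2.3), if $\mathbb Z$ solves (2.9), then $(\boldsymbol\xi,\sigma)$ solves (2.5). Conversely, (v) applied to $\gamma$ extends each solution of (2.5) to exactly one solution of (2.9). In particular, nonzero solutions correspond to nonzero solutions. For such $\mathbb Z$, (2.6) gives $\boldsymbol\zeta_c=-\mathbf T(\boldsymbol\xi)\cdot\mathbf n$, so by (2.4) condition (2.10) is the negation of (2.7). Therefore

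$$
\text{property C fails}\iff\text{some }\mathbb Z\ne0\text{ satisfies (2.9) and (2.10)}. \tag{2.16}
$$

This settles the case in which property C fails.

Now suppose that it holds. Take $\lambda$ and $\boldsymbol\xi$ from Theorem 2, and define $L(\mathbf w)=\lambda j(\mathbf w)+\ell(\mathbf w,\boldsymbol\xi)$ on $\mathbf H^1(\Omega)$. This functional is nonnegative on the unit ball of $\mathbf V$, so it vanishes on $\mathbf V$. The map

$$
(B,\gamma):\mathbf H^1(\Omega)\to S\times\mathbf H^{1/2}(\Gamma_{(1)})\times\mathbf H^{1/2}(\Gamma_c)
$$

has kernel $\mathbf V$. It is onto, because we can match the traces by (i) and then correct the first component with an element of $\mathbf W$. By (v), there are $\sigma$, $\boldsymbol\zeta_e$, and $\boldsymbol\zeta_c$ such that

$$
L(\mathbf w)+b(\mathbf w,\sigma)+\langle\boldsymbol\zeta_e,\gamma_e\mathbf w\rangle+\langle\boldsymbol\zeta_c,\gamma_c\mathbf w\rangle=0\qquad\forall\,\mathbf w\in\mathbf H^1(\Omega). \tag{2.17}
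$$

Since $B\boldsymbol\xi=0$, the element $\mathbb Z_0=(\boldsymbol\xi,\sigma,\boldsymbol\zeta_e,\boldsymbol\zeta_c)$ satisfies

$$
\lambda j(\mathbf w)+\langle\mathbb Z_0,\hat F(\mathbf w,q)\rangle=0\qquad\forall\,(\mathbf w,q)\in\mathbf H^1(\Omega)\times S.
$$

Given $\mathbf g\in\mathcal U$, choose $\mathbf w$ with $B\mathbf w=0$ and $\gamma\mathbf w=(0,\mathbf g-\hat{\mathbf g})$. A small positive multiple of $\mathbf w$ lies in $K$, so (2.17) and (2.11) give

$$
\langle\boldsymbol\zeta_c,\hat{\mathbf g}-\mathbf g\rangle=L(\mathbf w)\ge0.
$$

Thus $\mathbb Z_0$ satisfies (2.10).

If $\lambda=0$, then $\boldsymbol\xi\neq0$, and property C fails by (2.16). Hence $\lambda>0$, and $\mathbb Z=\mathbb Z_0/\lambda$ satisfies (2.8) and (2.10). Finally, if $\mathbb Z=0$, then (2.8) with $\mathbf w=\hat{\mathbf v}$ gives $2J(\hat{\mathbf v})=0$. □

*Remark 1.* The statement in [8] calls $\mathbb Z$ nonzero without exception, but the exception in Theorem 1 is unavoidable. If $J(\hat{\mathbf v})=0$, then $J'(\hat{\mathbf v})=0$ and (2.8) coincides with (2.9). Under property C, (2.16) then forces $\mathbb Z=0$. This occurs when $\mathbf v_\infty$, $\hat{\mathbf g}$, and $\hat{\mathbf v}$ all vanish, since (2.5) then has only the zero solution. The degeneracy of this example is noted in [8, Remark 2].

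*Remark 2.* Besides the functional (2.12), whose source was given in §1, two familiar devices appear above. Minimizing the distance to a prescribed value is a step in a classical proof of the inverse function theorem (cf. [14]). Excluding a zero limit by an energy estimate and a compact imbedding is customary in penalty arguments for flow control (cf. [1]). What we add is the choice of scales in Step 1 and the cancellation in Step 2, which together replace the localization argument.

## 3. Finite-dimensional control.

The switching rule of [8, §3] follows directly. Let $\boldsymbol\phi^1,\dots,\boldsymbol\phi^m\in\mathbf H^{1/2}(\Gamma_c)$, and suppose that the control set of §2 is

$$
\mathcal U=\Bigl\{\sum_kg_k\boldsymbol\phi^k:\ a_k\le g_k\le b_k\Bigr\}.
$$

At a local minimum with control $\hat{\mathbf g}=\sum_k\hat g_k\boldsymbol\phi^k$, $\hat g_k\in[a_k,b_k]$, take $\mathbb Z$ from Theorem 1 and put $\eta^k=-\langle\boldsymbol\zeta_c,\boldsymbol\phi^k\rangle$. By (2.4), the minimum principle says that $\sum_k\eta^k(g_k-\hat g_k)\ge0$ for all permitted $g_k$. Varying one coordinate at a time, we find that $\hat g_k=a_k$ when $\eta^k>0$ and $\hat g_k=b_k$ when $\eta^k<0$.
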